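\documentclass[smallextended,envcountsect]{svjour3}
\usepackage{amssymb,amsmath}
\smartqed
\numberwithin{equation}{section}
\def\ox{\bar x}
\def\oy{\bar y}
\def\R{\mathbb R}
\def\B{\mathbb B}
\def\dist{{\rm dist}}
\def\hp{\widehat\partial}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}

\begin{document}

\title{Fr\'echet second-order optimality conditions without calmness of the gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An and Yen obtained a second-order necessary optimality condition for minimizing a $C^1$-smooth function with a calm gradient over a generalized polyhedral convex set. We determine when calmness can be omitted, and we strengthen the conclusion. The Fr\'echet second-order subdifferential is shown to be positive semidefinite, on the whole second dual, at every local minimizer of a differentiable function on a Banach space, and of a lower semicontinuous function on an Asplund space. Neither calmness nor prox-regularity is needed, and the second assertion characterizes Asplund spaces. For constrained problems, we replace calmness by a weaker condition, which restricts only those increments of the gradient that are almost opposite to certain normals of the critical cone. A family of counterexamples shows that none of these normals can be left out. The necessary conditions obtained are strictly stronger than positive semidefiniteness even when the gradient is Lipschitz.
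\end{abstract}

\section{Introduction}

At a local minimizer of a twice differentiable function over a polyhedron, the Hessian is nonnegative on the critical cone; see \cite{BenTal,BS} for this fact and its many extensions. If the Hessian does not exist, one can try to replace it by a second-order subdifferential in the sense of Mordukhovich \cite{M92,M06}. The limiting second-order subdifferential need not be positive semidefinite at a minimizer \cite{CLY}. The necessary conditions written with it typically assert that \emph{some} element has the right sign; see, e.g., \cite{AT}. For the Fr\'echet second-order subdifferential, which is the subject of this paper, one can ask that \emph{every} element have the right sign.

\medskip
Chieu, Lee and Yen \cite{CLY} proved this property at an unconstrained local minimizer $\ox$ of a $C^1$-smooth function $f$ in two cases. In the first, $f$ is a function of one real variable. In the second, $f$ is defined on a Banach space $X$, the directions are taken in $X$ rather than in $X^{**}$, and the gradient is \emph{calm} at $\ox$, that is, for some $\ell>0$,
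\begin{equation}\label{calm}
\|\nabla f(x)-\nabla f(\ox)\|\le \ell\|x-\ox\|\quad\mbox{for all $x$ near $\ox$}.
\end{equation}
An and Yen \cite{AY} extended the second result, still under \eqref{calm}, to generalized polyhedral convex constraint sets. Nonlinear constraints were then studied by An, Xu and Yen \cite{AXY}, who worked with the Lagrangian, and by Nadi and Zafarani \cite{NZ}. Khanh, Khoa, Mordukhovich and Phat \cite{KKMP} treated extended-real-valued prox-regular functions on $\R^n$. Their proof applies the theorem of \cite{CLY} to the Moreau envelope, whose gradient is locally Lipschitz thanks to prox-regularity. To our knowledge, it has not been settled whether \eqref{calm} can be omitted from the theorems of \cite{CLY} and \cite{AY}, even in $\R^2$.

\medskip
Our aim is to answer these questions. We show that each element $z$ of the Fr\'echet second-order subdifferential in a direction $v$ yields an upper second-order estimate for the function itself, along directions close to $-v$. It follows that calmness in \cite{CLY} and prox-regularity in the necessary condition of \cite{KKMP} are superfluous, and that all directions in $X^{**}$ are allowed. For the constrained theorem of \cite{AY} the answer is different. In a nonzero direction covered by that theorem, calmness can be omitted if and only if $\ox$ is an interior point of the constraint set. We give a weaker assumption, called normal calmness, under which a stronger conclusion holds for a larger set of directions, and we prove that its pointbased form is optimal.

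\medskip
Section~2 collects definitions and two lemmas. Section~3 contains the upper estimate and the optimality conditions for extended-real-valued functions. Section~4 deals with constrained $C^1$-smooth problems. The improvement of the main theorem of \cite{AY} is Theorem~\ref{main}, and its sharpness is the subject of Theorem~\ref{sharp} and Corollary~\ref{iff}.

\section{Preliminaries}

Throughout, $X$ is a real Banach space with closed unit ball $\B$, canonically embedded in $X^{**}$. For $y\in X^*$ and $v\in X^{**}$, the value of $v$ at $y$ is written $\la y,v\ra$. The indicator function of a set $\Omega$ is $\iota_\Omega$, and $s_+:=\max\{s,0\}$. The symbols $\partial g$ and $N_\Omega$ stand for the subdifferential and the normal cone of convex analysis. We write $T_\Omega(\ox)$ for the contingent cone. The second-order tangent set $T^2_\Omega(\ox,u)$ consists of all $w$ such that $\ox+t_ku+\frac12t_k^2w_k\in\Omega$ for some $t_k\downarrow0$ and $w_k\to w$.

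\subsection{Constructions from generalized differentiation}

Let $\varphi:X\to\R\cup\{+\infty\}$. If $\varphi(x)$ is finite, the \emph{Fr\'echet subdifferential} $\hp\varphi(x)$ is the set of all $y\in X^*$ with $\varphi(x')\ge\varphi(x)+\la y,x'-x\ra+o(\|x'-x\|)$. Otherwise it is empty.

\begin{definition}{\rm (See \cite[p.~122]{M06})}
Let $\oy\in\hp\varphi(\ox)$ and $v\in X^{**}$. The \emph{Fr\'echet second-order subdifferential} $\hp^2\varphi(\ox,\oy)(v)$ is the set of all $z\in X^*$ such that $(z,-v)$ is a Fr\'echet normal to the graph of $\hp\varphi$ at $(\ox,\oy)$. This means that for every $\eta>0$ there is $\delta>0$ such that
\begin{equation}\label{def}
\la z,x-\ox\ra-\la y-\oy,v\ra\le\eta\big(\|x-\ox\|+\|y-\oy\|\big)
\end{equation}
whenever $y\in\hp\varphi(x)$, $\|x-\ox\|\le\delta$ and $\|y-\oy\|\le\delta$. For a differentiable function we omit $\oy$.
\end{definition}

If $Q$ is Fr\'echet differentiable, then $\hp(\varphi+Q)=\hp\varphi+\nabla Q$. If $Q$ is $C^2$-smooth, then
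\begin{equation}\label{sum}
\hp^2(\varphi+Q)\big(\ox,\oy+\nabla Q(\ox)\big)(v)=\hp^2\varphi(\ox,\oy)(v)+\nabla^2Q(\ox)^*v;
\end{equation}
see \cite[Proposition~1.107 and Theorem~1.62]{M06}.

\begin{definition}{\rm (See \cite[Chapter~13]{RW})}
The \emph{second-order difference quotients} and the \emph{second subderivative} of $\varphi$ at $\ox$ for $\oy$ are
$$\Delta_t(u):=\frac{\varphi(\ox+tu)-\varphi(\ox)-t\la\oy,u\ra}{t^2/2},\qquad
d^2\varphi(\ox,\oy)(u):=\liminf_{t\downarrow0,\ u'\to u}\Delta_t(u').$$
\end{definition}

\subsection{Generalized polyhedral convex sets}

Following \cite[p.~133]{BS}, a set $C$ is called \emph{generalized polyhedral convex} if it is the intersection of a closed affine subspace and finitely many closed half-spaces. Near a point $\ox\in C$, such a set coincides with $\ox+T_C(\ox)$. The cone $T_C(\ox)$ is a \emph{generalized polyhedral convex cone}, that is, a set of the form
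$$K=\{u\in X_0\mid\la a_i,u\ra\le0,\ i=1,\dots,m\},$$
where $X_0$ is a closed linear subspace and $a_i\in X^*$. By Farkas' lemma (see \cite[Proposition~4.2]{LYY}), the polar $K^\circ:=\{n\in X^*\mid \la n,u\ra\le0\ \forall u\in K\}$ is
\begin{equation}\label{farkas}
K^\circ=X_0^\perp+\Big\{\sum_{i=1}^m\beta_ia_i\ \Big|\ \beta_i\ge0\Big\}.
\end{equation}
We put $\widetilde K:=\{u\in X^{**}\mid\la n,u\ra\le0\ \forall n\in K^\circ\}$, so that $\widetilde K\cap X=K$. For $v\in-\widetilde K$ let
\begin{equation}\label{Nv}
N_v:=\{n\in K^\circ\mid\la n,v\ra=0\}.
\end{equation}
If $v\in X$, then $N_v$ is the normal cone $N_K(-v)$.

\subsection{Auxiliary results}

\begin{definition}
A proper lower semicontinuous function $\varphi:X\to\R\cup\{+\infty\}$ is called \emph{admissible} if at least one of the following holds:
\begin{itemize}
\item[(a)] $X$ is an Asplund space (for instance, a reflexive space);
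\item[(b)] $\varphi=f+\chi$, where $f:X\to\R$ is Fr\'echet differentiable and $\chi$ is proper, lower semicontinuous and convex.
\end{itemize}
\end{definition}

Adding a Fr\'echet differentiable function preserves admissibility.

\begin{lemma}\label{fermat}
Let $\varphi$ be admissible, $g:X\to\R$ convex and Lipschitz, and $\nu>0$. Suppose that $\varphi(x)$ is finite and $x$ is a local minimizer of $\varphi+g+\nu\|\cdot-x\|$. Then every neighborhood of $x$ contains points $x_1,x_2$ for which there are $y\in\hp\varphi(x_1)$ and $p\in\partial g(x_2)$ with $\|y+p\|\le2\nu$.
\end{lemma}

\begin{proof}
Put $g_\nu:=g+\nu\|\cdot-x\|$. In case (a), the fuzzy sum rule \cite[Theorem~2.33]{M06} gives $x_1,x_2$ arbitrarily close to $x$, $y\in\hp\varphi(x_1)$ and $p'\in\partial g_\nu(x_2)$ with $\|y+p'\|\le\nu$. In case (b), the Moreau--Rockafellar theorem gives
$$0\in\nabla f(x)+\partial\chi(x)+\partial g_\nu(x)=\hp\varphi(x)+\partial g_\nu(x),$$
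so the same holds with $x_1=x_2=x$. By the Moreau--Rockafellar theorem again, $\|p'-p\|\le\nu$ for some $p\in\partial g(x_2)$. \qed
\end{proof}

The second lemma is a simple error bound of Hoffman's type \cite{Hoffman}.

\begin{lemma}\label{hoffman}
Let $K$ be a generalized polyhedral convex cone and $v\in-\widetilde K$. There is $c>0$ such that $\dist(n,N_v)\le c\la n,v\ra$ for all $n\in K^\circ$.
\end{lemma}

\begin{proof}
The functional $v$ is nonnegative on $K^\circ$. By \eqref{farkas}, it vanishes on $X_0^\perp$ and $\la a_i,v\ra\ge0$ for all $i$. Let $J:=\{i\mid\la a_i,v\ra>0\}$, and choose $c>0$ with $\|a_i\|\le c\la a_i,v\ra$ for $i\in J$. If $n=n_0+\sum_i\beta_ia_i$ as in \eqref{farkas}, then $n':=n_0+\sum_{i\notin J}\beta_ia_i$ belongs to $N_v$, and $\|n-n'\|\le c\sum_{i\in J}\beta_i\la a_i,v\ra=c\la n,v\ra$. \qed
\end{proof}

\section{Problems in the extended-real-valued setting}

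In this section we minimize a function $\varphi:X\to\R\cup\{+\infty\}$ over the whole space. The closest known results are the following.

\begin{theorem}\label{known}{\rm (See \cite[Theorem~3.3]{CLY} and \cite[Theorem~4.3]{KKMP})}
Let $\ox$ be a local minimizer of $\varphi$.
\begin{itemize}
\item[{\rm (i)}] If $\varphi$ is $C^1$-smooth and $\nabla\varphi$ is calm at $\ox$, then $\la z,v\ra\ge0$ for all $v\in X$ and $z\in\hp^2\varphi(\ox)(v)$.
\item[{\rm (ii)}] If $X=\R^n$ and $\varphi$ is prox-regular at $\ox$ for $0$, then $\la z,v\ra\ge0$ whenever $(z,-v)$ is a Fr\'echet normal at $(\ox,0)$ to the graph of the limiting subdifferential of $\varphi$.
\end{itemize}
\end{theorem}

The graph in (ii) contains the graph of $\hp\varphi$. Hence the pairs considered there satisfy $z\in\hp^2\varphi(\ox,0)(v)$.

\medskip
\noindent{\sc Question 1:} \textit{Is $\hp^2\varphi(\ox,0)$ positive semidefinite at a local minimizer when neither calmness nor prox-regularity is assumed?}

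\medskip
The answer will follow from an estimate in which $\ox$ need not be a minimizer. For $v\in X$ one can take $W=\{-v\}$ below. General sets $W$ serve to reach the directions in $X^{**}\setminus X$.

\begin{theorem}\label{upper}{\rm (Upper second-order estimate)}
Let $\varphi$ be admissible, $\oy\in\hp\varphi(\ox)$, $v\in X^{**}\setminus\{0\}$ and $z\in\hp^2\varphi(\ox,\oy)(v)$. Let $W\subset X$ be a bounded convex set whose weak$^*$ closure in $X^{**}$ contains $-v$. Then for all $R,\ve>0$ there is $t_0>0$ with the following property. If $0<t<t_0$, $u\in R\B$ and $\Delta_t(u)\le R$, then some $w\in W+\ve\B$ satisfies
\begin{equation}\label{est}
\Delta_t(u+w)\le\Delta_t(u)-2\la z,u\ra+\la z,v\ra+\ve.
\end{equation}
\end{theorem}

The first step of the proof adapts the idea of the multidirectional mean value inequality of Clarke and Ledyaev \cite{CL}. Since \eqref{def} concerns only subgradients near $\oy$, we use a test function with a small Lipschitz constant. Lipschitz test functions are used for such inequalities also in \cite{HI}.

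\begin{proof}
After a translation and the subtraction of an affine function, we have $\ox=0$, $\varphi(0)=0$ and $\oy=0$.

\smallskip
\emph{Step 1: the case $z=0$.} Put
$$\beta:=\frac\ve2,\qquad E:=W+\beta\B,\qquad M:=R+\sup_{w\in W}\|w\|+\ve,\qquad\eta:=\frac{\beta}{4(M+1)}.$$
As $-v$ lies in the weak$^*$ closure of $W$, every $y\in X^*$ satisfies
$$\inf_{w\in E}\la y,w\ra\le-\la y,v\ra-\beta\|y\|.$$
Let $\delta$ correspond to $\eta$ in \eqref{def}. Since $\eta\le\beta$, we obtain
\begin{equation}\label{HJ}
\inf_{w\in E}\la y,w\ra\le\eta\|x\|\quad\mbox{if }\ y\in\hp\varphi(x),\ \|x\|\le\delta,\ \|y\|\le\delta.
\end{equation}
Put $\mu:=\delta/2$ and $\Omega_t:=(M+1)t\B$. Since $0\in\hp\varphi(0)$, one has $\inf_{\Omega_t}\varphi=o(t)$. So there is $t_0>0$ such that, for $0<t<t_0$,
\begin{equation}\label{t0}
(M+1)t\le\delta\quad\mbox{and}\quad(R+\beta)t^2-\inf_{\Omega_t}\varphi<\mu\beta t.
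\end{equation}

Fix such a $t$ and a vector $u\in R\B$ with $\Delta_t(u)\le R$. Define
$$\theta(x,\tau):=\mu\,\dist(x,tu+\tau E)-\beta t\tau,\qquad g(x):=\min_{0\le\tau\le t}\theta(x,\tau).$$
Because $E$ is bounded and convex, $\theta$ is continuous and convex on $X\times[0,t]$. Thus $g$ is convex and Lipschitz with constant $\mu$, and $g(tu)\le\theta(tu,0)=0$. Moreover,
\begin{equation}\label{slope}
g(x)<\theta(x,t),\ \ p\in\partial g(x)\quad\Longrightarrow\quad\la p,w\ra\le-\beta t\ \ \mbox{for all }w\in E.
\end{equation}
Indeed, in this situation $g(x)=\theta(x,\tau)$ for some $\tau<t$. For $s:=t-\tau$ and $w\in E$ we have $\tau E+sw\subset tE$. Hence
$$g(x)+s\la p,w\ra\le g(x+sw)\le\theta(x+sw,t)\le\theta(x,\tau)-\beta ts,$$
which gives \eqref{slope}.

Let $\nu:=\min\{\delta/4,\beta t/(4M)\}$. The function $\varphi+g$ is lower semicontinuous and bounded below on $\Omega_t$, and it is finite at $tu\in\Omega_t$. By Ekeland's principle \cite{Ekeland}, there is a point $x\in\Omega_t$ which minimizes $\varphi+g+\nu\|\cdot-x\|$ on $\Omega_t$ and satisfies
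\begin{equation}\label{ek}
\varphi(x)+g(x)\le\varphi(tu)+g(tu)\le\varphi(tu)\le Rt^2.
\end{equation}
For every $\tau\in[0,t]$ with $g(x)=\theta(x,\tau)$, the inequalities \eqref{t0} and \eqref{ek} imply
\begin{equation}\label{near}
\dist(x,tu+\tau E)<\beta t.
\end{equation}
In particular $\|x\|\le Mt$, so $x$ is an interior point of $\Omega_t$.

Suppose that $g(x)<\theta(x,t)$. This inequality persists near $x$. By Lemma~\ref{fermat}, there are $x_1\in\Omega_t$, a point $x_2$ with $g(x_2)<\theta(x_2,t)$, and $y\in\hp\varphi(x_1)$, $p\in\partial g(x_2)$ such that $\|y+p\|\le2\nu$. Then $\|x_1\|\le\delta$ and $\|y\|\le\mu+2\nu\le\delta$. From \eqref{slope} and \eqref{HJ} we get
$$\frac{\beta t}2\le\beta t-2\nu M\le\inf_{w\in E}\la y,w\ra\le\eta(M+1)t=\frac{\beta t}4,$$
a contradiction. Therefore $g(x)=\theta(x,t)\ge-\beta t^2$. By \eqref{near} with $\tau=t$, one has $x=t(u+w)$ for some $w\in E+\beta\B=W+\ve\B$. By \eqref{ek}, $\varphi(x)\le\varphi(tu)+\beta t^2$. This is \eqref{est} for $z=0$.

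\smallskip
\emph{Step 2: the general case.} Put $\alpha:=\la z,v\ra$, choose $e\in X^*$ with $\la e,v\ra=1$, and let
$$Q(x):=\la z,x\ra\la e,x\ra-\frac\alpha2\la e,x\ra^2.$$
Then $\la\nabla Q(x),v\ra=\la z,x\ra$ for all $x$, that is, $\nabla^2Q(0)^*v=z$. The function $\psi:=\varphi-Q$ is admissible, its second-order difference quotients are $\Delta_t-2Q$, and $0\in\hp^2\psi(0,0)(v)$ by \eqref{sum}.

The difference $2Q(u+w)-2Q(u)$ is a polynomial in $\la z,u\ra$, $\la e,u\ra$, $\la z,w\ra$ and $\la e,w\ra$. When the last two variables equal $-\alpha$ and $-1$, its value is $-2\la z,u\ra+\alpha$. Hence there is $\rho>0$ such that
\begin{equation}\label{Qest}
2Q(u+w)-2Q(u)\le-2\la z,u\ra+\alpha+\frac\ve2
\end{equation}
whenever $\|u\|\le R$, $|\la z,w+v\ra|\le2\rho$ and $|\la e,w+v\ra|\le2\rho$. The bounded convex set
$$W':=\{w\in W\mid|\la z,w+v\ra|<\rho,\ |\la e,w+v\ra|<\rho\}$$
is the intersection of $W$ with a weak$^*$ neighborhood of $-v$. So its weak$^*$ closure contains $-v$. Take $\ve'\in(0,\ve/2]$ with $\ve'\max\{\|z\|,\|e\|\}\le\rho$. Apply Step~1 to $\psi$, $W'$, $\ve'$ and $R':=R+2\sup_{R\B}|Q|$. For all small $t$ and all $u$ as in the statement, we obtain $w\in W'+\ve'\B$ with
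$$\Delta_t(u+w)-2Q(u+w)\le\Delta_t(u)-2Q(u)+\ve'.$$
This $w$ satisfies \eqref{Qest}, and \eqref{est} follows by addition. \qed
\end{proof}

\begin{corollary}\label{curve}
Let $\varphi$ be admissible, $\oy\in\hp\varphi(\ox)$, $v\in X\setminus\{0\}$ and $z\in\hp^2\varphi(\ox,\oy)(v)$. Then there are vectors $u_t\to-v$ as $t\downarrow0$ such that
$$\varphi(\ox+tu_t)\le\varphi(\ox)+t\la\oy,u_t\ra+\frac{t^2}2\la z,v\ra+o(t^2).$$
In particular, $d^2\varphi(\ox,\oy)(-v)\le\la z,v\ra$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{upper} with $W=\{-v\}$, $R=1$, $u=0$ and $\ve=1/k$. The corresponding thresholds $t_k$ can be taken strictly decreasing to $0$. For $t\in[t_{k+1},t_k)$, let $u_t$ be the vector $w$ obtained with $\ve=1/k$. \qed
\end{proof}

We can now answer Question~1. In the next theorem, $\kappa=0$ corresponds to an arbitrary local minimizer.

\begin{theorem}\label{uncon}{\rm (Second-order necessary optimality condition)}
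Let $\varphi$ be admissible and finite at $\ox$. Suppose that, for some $\kappa\ge0$,
$$\varphi(x)\ge\varphi(\ox)+\frac\kappa2\|x-\ox\|^2\quad\mbox{for all $x$ near $\ox$}.$$
Then, for every $v\in X^{**}\setminus\{0\}$ and $z\in\hp^2\varphi(\ox,0)(v)$,
\begin{equation}\label{nec}
d^2\varphi(\ox,0)(u)-2\la z,u\ra+\la z,v\ra\ge\kappa\|u-v\|^2\quad\mbox{for all }u\in X.
\end{equation}
In particular, $\la z,v\ra\ge\kappa\|v\|^2$ for all $v\in X^{**}$ and $z\in\hp^2\varphi(\ox,0)(v)$.
\end{theorem}

\begin{proof}
Clearly $0\in\hp\varphi(\ox)$ and $q:=d^2\varphi(\ox,0)(u)\ge0$. We may assume that $q$ is finite. Choose $t_k\downarrow0$ and $u_k\to u$ with $\Delta_{t_k}(u_k)\to q$. Fix $\ve>0$ and $a\in X^*$ with $\|a\|\le1$. By Goldstine's theorem, $-v$ belongs to the weak$^*$ closure of
$$W:=\{w\in X\mid\|w\|\le\|v\|,\ |\la a,w+v\ra|<\ve\}.$$
Apply Theorem~\ref{upper} with $R>\max\{\|u\|,q\}$ and use the growth assumption. For large $k$ we get $w_k\in W+\ve\B$ such that
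$$\kappa\|u_k+w_k\|^2\le\Delta_{t_k}(u_k+w_k)\le\Delta_{t_k}(u_k)-2\la z,u_k\ra+\la z,v\ra+\ve.$$
Since $\|u_k+w_k\|\ge\la a,u_k-v\ra-2\ve$, it follows that
$$\kappa\big(\la a,u-v\ra-2\ve\big)_+^2\le q-2\la z,u\ra+\la z,v\ra+\ve.$$
Letting $\ve\downarrow0$ and taking the supremum over $a$ gives \eqref{nec}. The last assertion is trivial for $v=0$. For $v\ne0$ it is the case $u=0$ of \eqref{nec}, because $d^2\varphi(\ox,0)(0)=0$. \qed
\end{proof}

\begin{remark}
Theorem~\ref{uncon} contains both parts of Theorem~\ref{known}. (A function that is lower semicontinuous only near $\ox$ can be set equal to $+\infty$ outside a small closed ball.) It also applies to $f+\iota_C$ for every Fr\'echet differentiable $f$ and every nonempty closed convex set $C$ in a Banach space. In an Asplund space, $C$ can be any nonempty closed set.
\end{remark}

For general nonsmooth functions, the restriction to Asplund spaces is necessary.

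\begin{theorem}\label{asplund}
A Banach space $X$ is Asplund if and only if $\la z,v\ra\ge0$ for every locally Lipschitz function $\varphi$ on $X$, every local minimizer $\ox$ of $\varphi$, every $v\in X$ and every $z\in\hp^2\varphi(\ox,0)(v)$.
\end{theorem}

\begin{proof}
The ``only if'' part follows from Theorem~\ref{uncon}. Suppose that $X$ is not Asplund. Up to isomorphism, $X=\R\times Z$, where $Z$ is not Asplund. Then $Z$ has an equivalent norm $|\cdot|$ that is nowhere Fr\'echet differentiable; see \cite[Theorem~I.5.3]{DGZ}. The locally Lipschitz function
$$\varphi(s,\zeta):=s_+^2(1-|\zeta|)$$
has a local minimum at the origin. At points with $s\le0$ it is Fr\'echet differentiable with derivative $0$. At points with $s>0$ it has no Fr\'echet subgradient. Otherwise $-|\cdot|$ would have one at $\zeta$, and the continuous convex function $|\cdot|$ would be Fr\'echet differentiable there. Thus the graph of $\hp\varphi$ is $\{(s,\zeta)\mid s\le0\}\times\{0\}$. For $z=(1,0)$ and $v=(-1,0)$, the left-hand side of \eqref{def} equals $s\le0$ on this graph. Hence $z\in\hp^2\varphi(0,0)(v)$, while $\la z,v\ra=-1$. \qed
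\end{proof}

\section{Problems in the constrained $C^1$-smooth setting}

From now on $f:X\to\R$ is $C^1$-smooth, and we consider the problem
\begin{equation*}
\min\{f(x)\mid x\in C\}.\tag{P}
\end{equation*}
We look for conditions that involve $\hp^2f$ rather than $\hp^2(f+\iota_C)$. For a generalized polyhedral convex set $C$, the \emph{critical cone}
\begin{equation}\label{crit}
K:=\{u\in T_C(\ox)\mid\la\nabla f(\ox),u\ra=0\}
\end{equation}
is a generalized polyhedral convex cone. Here is the part of the main theorem of An and Yen that concerns $\hp^2f$. Its other assertions involve only $\nabla f(\ox)$ and are proved in \cite{AY} without calmness.

\begin{theorem}\label{AYthm}{\rm (See \cite[Section~4]{AY})}
Let $\ox$ be a local solution of {\rm (P)} with $C$ generalized polyhedral convex, and let \eqref{calm} hold. Then $\la z,v\ra\ge0$ for all $v\in K\cap(-K)$ and $z\in\hp^2f(\ox)(v)$.
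\end{theorem}

\noindent{\sc Question 2:} \textit{How much of the calmness assumption does Theorem~\ref{AYthm} need?}

\medskip
Write $r(x):=\nabla f(x)-\nabla f(\ox)$, and recall the cone $N_v$ from \eqref{Nv}.

\begin{definition}
Let $K$ be a generalized polyhedral convex cone and $v\in-\widetilde K$. We say that $\nabla f$ is \emph{normally calm} at $\ox$ for $(K,v)$ if there is $\ell>0$ such that
\begin{equation}\label{ncalm}
\|r(x)\|\le\ell\big(\|x-\ox\|+\dist(-r(x),N_v)\big)\quad\mbox{for all $x\in\ox+K$ near $\ox$}.
\end{equation}
\end{definition}

\begin{remark}\label{rem}
Calmness implies \eqref{ncalm} for every pair $(K,v)$. If $N_v=\{0\}$, then \eqref{ncalm} holds for every $f$ with $\ell=1$. For a pointbased test, consider the value at $0$ of the graphical derivative of $\nabla f$ at $\ox$, namely the cone
$$S_f:=\Big\{\lim_{k\to\infty}\sigma_kr(x_k)\ \Big|\ x_k\to\ox,\ \sigma_k>0,\ \sigma_k(x_k-\ox)\to0\Big\}.$$
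If $X$ is finite-dimensional, then \eqref{ncalm} holds for some $\ell$ as soon as
\begin{equation}\label{point}
S_f\cap(-N_v)=\{0\}.
\end{equation}
Indeed, if \eqref{ncalm} fails with $\ell=k$ at points $x_k\to\ox$, then every cluster point of $r(x_k)/\|r(x_k)\|$ is a unit vector in $S_f\cap(-N_v)$. By comparison, calmness in finite dimensions means that $S_f=\{0\}$.
\end{remark}

\begin{lemma}\label{transfer}
Let $K$ be a generalized polyhedral convex cone on which $\nabla f(\ox)$ vanishes, and let $v\in-\widetilde K$. Suppose that $\nabla f$ is normally calm at $\ox$ for $(K,v)$. Then $\varphi:=f+\iota_{\ox+K}$ is admissible, $0\in\hp\varphi(\ox)$, and
$$\hp^2f(\ox)(v)\subset\hp^2\varphi(\ox,0)(v).$$
\end{lemma}

\begin{proof}
The function $\varphi$ is admissible by (b). It does not change if we subtract $\la\nabla f(\ox),x-\ox\ra$ from $f(x)$. Hence, for $x\in\ox+K$,
$$\hp\varphi(x)=r(x)+N_K(x-\ox)\subset r(x)+K^\circ,$$
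and $0\in\hp\varphi(\ox)$. Let $z\in\hp^2f(\ox)(v)$, let $c$ be as in Lemma~\ref{hoffman}, and let $0<\eta\le1/(\ell c)$. Take $y\in\hp\varphi(x)$ with $x$ near $\ox$, and write $y=r(x)+n$ with $n\in K^\circ$. Since $-r(x)=n-y$, inequality \eqref{ncalm} and Lemma~\ref{hoffman} give
$$\|r(x)\|\le\ell\big(\|x-\ox\|+\|y\|+c\la n,v\ra\big).$$
As $r(x)\to0$ for $x\to\ox$, we can use \eqref{def} for $f$ when $x$ is close enough to $\ox$. This yields
\begin{align*}
\la z,x-\ox\ra-\la y,v\ra&\le\eta\big(\|x-\ox\|+\|r(x)\|\big)-\la n,v\ra\\
&\le\eta(1+\ell)\big(\|x-\ox\|+\|y\|\big)+(\eta\ell c-1)\la n,v\ra.
\end{align*}
The last term is nonpositive because $\la n,v\ra\ge0$. Since $\eta$ can be arbitrarily small, $z\in\hp^2\varphi(\ox,0)(v)$. \qed
\end{proof}

For $u$ in the critical cone, put
$$f''_-(\ox;u):=\liminf_{t\downarrow0}\frac{f(\ox+tu)-f(\ox)}{t^2/2}.$$

\begin{theorem}\label{main}{\rm (Second-order necessary optimality condition)}
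Let $C$ be a generalized polyhedral convex set in a Banach space, and let $\ox$ be a local solution of {\rm (P)}. Let $\kappa\ge0$ be such that $f(x)\ge f(\ox)+\frac\kappa2\|x-\ox\|^2$ for all $x\in C$ near $\ox$. Let $K$ be the cone \eqref{crit} and $v\in-\widetilde K\setminus\{0\}$. Suppose that $\nabla f$ is normally calm at $\ox$ for $(K,v)$. Then every $z\in\hp^2f(\ox)(v)$ satisfies
\begin{equation}\label{m1}
f''_-(\ox;u)-2\la z,u\ra+\la z,v\ra\ge\kappa\|u-v\|^2\quad\mbox{for all }u\in K,
\end{equation}
and in particular
\begin{equation}\label{m2}
\la z,v\ra\ge\kappa\|v\|^2\ge0.
\end{equation}
If \eqref{calm} holds with a constant $\ell$, then also
\begin{equation}\label{m3}
\la z,v\ra\ge\frac1\ell\Big(\sup_{u\in K\cap\B}\la z,u\ra\Big)^2.
\end{equation}
\end{theorem}

\begin{proof}
The points of $\ox+K$ near $\ox$ belong to $C$. So $\varphi:=f+\iota_{\ox+K}$ satisfies the assumptions of Theorem~\ref{uncon}. By Lemma~\ref{transfer}, $z\in\hp^2\varphi(\ox,0)(v)$. Since $d^2\varphi(\ox,0)(u)\le f''_-(\ox;u)$ for $u\in K$, inequality \eqref{nec} implies \eqref{m1}. Taking $u=0$ gives \eqref{m2}.

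Under \eqref{calm}, for $u\in K$ and small $t>0$ we have
$$f(\ox+tu)-f(\ox)=\int_0^t\la r(\ox+su),u\ra\,ds\le\frac{\ell t^2}2\|u\|^2.$$
Hence \eqref{m1} gives $\la z,v\ra\ge2s\la z,u\ra-\ell s^2$ for all $u\in K\cap\B$ and $s\ge0$. Taking the supremum over $u$ and $s$ yields \eqref{m3}. \qed
\end{proof}

Theorem~\ref{AYthm} is inequality \eqref{m2} in the case where $\kappa=0$, $v\in K\cap(-K)$ and the gradient is calm. The sign in the requirement $v\in-\widetilde K$ matters, since the last example in \cite{AY} shows that $v\in K$ is not enough. The next two examples show that the assumption of Theorem~\ref{main} is strictly weaker, and its conclusion strictly stronger, than those of Theorem~\ref{AYthm}.

\begin{example}
In the Euclidean space $\R^3$, let $f(x)=|x_1|^{3/2}-\frac12x_2^2+x_3$, $C=\{x\mid x_3\ge0\}$, $\ox=0$ and $v=(0,1,0)$. The gradient is not calm at $\ox$. Here $K=\R^2\times\{0\}$ and $N_v=\{(0,0)\}\times\R$. Since $r(x)$ is orthogonal to $N_v$, condition \eqref{ncalm} holds with $\ell=1$. For $z=-v$, the left-hand side of \eqref{def} vanishes identically. So $z\in\hp^2f(\ox)(v)$, and \eqref{m2} shows that $\ox$ is not a local solution.
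\end{example}

\begin{example}
Let $C=X=\R^2$, $\ox=0$ and
$$f(x)=x_1x_2+\int_0^{x_2}s\sin(\ln|s|)\,ds.$$
The gradient is Lipschitz and vanishes at $\ox$. By \eqref{def}, $\hp^2f(\ox)(v)$ is the Fr\'echet subdifferential at $0$ of the function
$$x\mapsto\la\nabla f(x),v\ra=v_1x_2+v_2x_1+v_2x_2\sin(\ln|x_2|).$$
Testing along the two halves of the $x_2$-axis shows that a subgradient $z$ must satisfy $\pm(v_1-z_2)\ge|v_2|$. Thus $\hp^2f(\ox)(v)$ is empty if $v_2\ne0$, and it equals $\{(0,v_1)\}$ if $v_2=0$. Consequently $\la z,v\ra=0$ in all cases, and the necessary conditions of Theorems~\ref{known} and~\ref{AYthm} hold. But \eqref{m3} fails for $v=(1,0)$ and $z=(0,1)$. So Theorem~\ref{main} detects that $\ox$ is not a local solution.
\end{example}

We now show that an arbitrarily mild loss of calmness, along any single ray of $-N_v$, can destroy the necessary condition.

\begin{theorem}\label{sharp}
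Let $C$ be generalized polyhedral convex, $\ox\in C$ and $p\in-N_C(\ox)$. Put $K:=T_C(\ox)\cap\ker p$, and let $v\in-\widetilde K\setminus\{0\}$ and $\xi\in N_v\setminus\{0\}$. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing, with $\omega(0)=0$ and $\omega(\tau)/\tau\to\infty$ as $\tau\downarrow0$. Then there is a $C^1$-smooth function $f$ with $\nabla f(\ox)=p$ such that
\begin{itemize}
\item[{\rm (i)}] $\ox$ is a local solution of {\rm (P)};
\item[{\rm (ii)}] $\|\nabla f(x)-\nabla f(\ox)\|\le\omega(\|x-\ox\|)$ for all $x$ near $\ox$;
\item[{\rm (iii)}] $S_f\subset\{-\sigma\xi\mid\sigma\ge0\}$;
\item[{\rm (iv)}] $\la z,v\ra=-1$ for some $z\in\hp^2f(\ox)(v)$.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that $\ox=0$ and $\|\xi\|=\frac12$. The function $H(\tau):=\int_0^{\tau_+}\omega(\sigma)\,d\sigma$ is convex and $C^1$-smooth on $\R$, and it maps $[0,\infty)$ bijectively onto itself. Define $\gamma:\R\to[0,\infty)$ by $H(\gamma(s))=s^2$. This function is continuous, $\gamma(0)=0$, and it is $C^1$-smooth away from $0$. Since $H(\tau)\le\tau\omega(\tau)$ for $\tau\ge0$,
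$$|\gamma'(s)|=\frac{2\sqrt{H(\gamma(s))}}{\omega(\gamma(s))}\le2\sqrt{\frac{\gamma(s)}{\omega(\gamma(s))}}\to0\quad\mbox{as }s\to0.$$
So $\gamma$ is $C^1$-smooth on $\R$ with $\gamma'(0)=0$. Choose $z\in X^*$ with $\la z,v\ra=-1$, write $s=\la z,x\ra$, and set
$$f(x):=\la p,x\ra-\frac{s^2}2+H\big(\gamma(s)-\la\xi,x\ra\big).$$
Then $f$ is $C^1$-smooth, $f(0)=0$, $\nabla f(0)=p$, and
\begin{equation}\label{r}
r(x)=-sz+b(x)\big(\gamma'(s)z-\xi\big),\qquad b(x):=H'\big(\gamma(s)-\la\xi,x\ra\big)\ge0.
\end{equation}
For $x$ near $0$ we have $\frac14\le\|\gamma'(s)z-\xi\|\le\frac34$ and $\gamma(s)\le\frac12\|x\|$. Hence
\begin{equation}\label{b}
b(x)\le\omega(\|x\|)\quad\mbox{and}\quad b(x)\le4\big(\|r(x)\|+\|z\|^2\|x\|\big).
\end{equation}

(i) By \eqref{farkas}, $K^\circ=N_C(0)+\R p$. So there is $\beta\in\R$ with $\la\xi,x\ra\le\beta\la p,x\ra$ for all $x\in C$. The convexity of $H$ gives $H(\gamma(s)-\la\xi,x\ra)\ge s^2-\omega(\gamma(s))\la\xi,x\ra$. Since $\la p,x\ra\ge0$ on $C$, we get
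$$f(x)\ge\big(1-\beta\omega(\gamma(s))\big)\la p,x\ra+\frac{s^2}2\ge0\quad\mbox{for all $x\in C$ near $0$}.$$

(ii) By \eqref{r} and \eqref{b}, $\|r(x)\|\le\|z\|^2\|x\|+\frac34\omega(\|x\|)\le\omega(\|x\|)$ for $x$ near $0$.

(iii) Suppose that $x_k\to0$, $\sigma_kx_k\to0$, and $\sigma_kr(x_k)$ converges. By \eqref{b}, the nonnegative numbers $\sigma_kb(x_k)$ are bounded. Then \eqref{r} shows that $\sigma_kr(x_k)+\sigma_kb(x_k)\xi\to0$, which proves the inclusion.

(iv) Since $\la\xi,v\ra=0$, formulas \eqref{r} and \eqref{b} give
$$\la z,x\ra-\la r(x),v\ra=b(x)\gamma'(s)=o\big(\|x\|+\|r(x)\|\big)\quad\mbox{as }x\to0.$$
Thus $z\in\hp^2f(0)(v)$. \qed
\end{proof}

\begin{corollary}\label{iff}
Fix $C$, $\ox$, $p$, $K$ and $v$ as in Theorem~\ref{sharp}, without assuming that $N_v\ne\{0\}$. Let $\mathcal F$ be the set of $C^1$-smooth functions $f$ such that $\nabla f(\ox)=p$ and $\ox$ is a local solution of {\rm (P)}. Consider the property
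\begin{equation}\label{psd}
\la z,v\ra\ge0\quad\mbox{for all }z\in\hp^2f(\ox)(v).
\end{equation}
\begin{itemize}
\item[{\rm (i)}] Every $f\in\mathcal F$ satisfies \eqref{psd} if and only if $N_v=\{0\}$. For $v\in K\cap(-K)$, this happens if and only if $\ox\in{\rm int}\,C$.
\item[{\rm (ii)}] Let $X$ be finite-dimensional, and let $S\subset X^*$ be a cone containing $0$. Every $f\in\mathcal F$ with $S_f\subset S$ satisfies \eqref{psd} if and only if $S\cap(-N_v)=\{0\}$.
\end{itemize}
\end{corollary}

\begin{proof}
The conditions on $N_v$ are sufficient by Theorem~\ref{main} and Remark~\ref{rem}, and necessary by Theorem~\ref{sharp}. If $v\in K\cap(-K)$, then $N_v=K^\circ$. This cone is trivial exactly when $K=X$. The latter is equivalent to $\ox\in{\rm int}\,C$, because $C$ coincides with $\ox+T_C(\ox)$ near $\ox$, and $p=0$ at an interior point. \qed
\end{proof}

This answers Question~2. An individual function may satisfy \eqref{psd} without being normally calm. However, in finite dimensions \eqref{point} is the weakest restriction of the form $S_f\subset S$ that guarantees \eqref{psd}. Moreover, by Theorem~\ref{sharp}(ii), the bound \eqref{calm} in Theorem~\ref{AYthm} cannot be replaced by a H\"older bound with any exponent less than one.

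\begin{example}
A concrete instance of the construction in the proof of Theorem~\ref{sharp} is
$$f(x)=-\frac12x_1^2+\big(|x_1|^{4/3}-x_2\big)_+^{3/2},\qquad C=\R\times\{0\}.$$
This function is $C^1$-smooth and semialgebraic, and $f(x)+\frac12x_1^2$ is convex. On $C$ one has $f(x)=\frac12x_1^2$, so $\ox=0$ is the unique solution of (P). The partial derivatives satisfy
$$|x_1+\partial_1f(x)|=\frac43|x_1|^{1/3}|\partial_2f(x)|.$$
Hence $z=(1,0)$ belongs to $\hp^2f(\ox)(v)$ for $v=(-1,0)\in K\cap(-K)$, although $\la z,v\ra=-1$.
\end{example}

Normal calmness also suffices for nonlinear constraints. Let $Y$ be a Banach space, $G:X\to Y$ a $C^2$-smooth mapping, and $D\subset Y$ a generalized polyhedral convex set. Consider
\begin{equation*}
\min\{f(x)\mid G(x)\in D\}.\tag{P1}
\end{equation*}
Put $C:=G^{-1}(D)$ and $L(x,\lambda):=f(x)+\la\lambda,G(x)\ra$. For $\ox\in C$, let $A:=\nabla G(\ox)$ and $T:=T_D(G(\ox))$, and define
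\begin{align*}
K&:=\{u\in X\mid Au\in T,\ \la\nabla f(\ox),u\ra=0\},\\
\Lambda&:=\{\lambda\in T^\circ\mid\nabla f(\ox)+A^*\lambda=0\}.
\end{align*}
Again $K$ is a generalized polyhedral convex cone. The \emph{metric subregularity constraint qualification} at $\ox$ requires that $\dist(x,C)\le c_0\,\dist(G(x),D)$ for some $c_0>0$ and all $x$ near $\ox$. The proof of the next theorem follows the classical scheme of parabolic arcs and duality \cite{BenTal,BS}, with Corollary~\ref{curve} in place of the Taylor expansion of $f$.

\begin{theorem}\label{lagr}
Let $\ox$ be a local solution of {\rm (P1)} at which the metric subregularity constraint qualification holds. Let $v\in-K\setminus\{0\}$ be such that $\hp^2f(\ox)(v)\ne\emptyset$ and $\nabla f$ is normally calm at $\ox$ for $(K,v)$. Then
\begin{equation}\label{primal}
\la\nabla f(\ox),w\ra+\la z,v\ra\ge0\quad\mbox{for all }w\in T^2_C(\ox,-v),\ z\in\hp^2f(\ox)(v),
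\end{equation}
and there is $\lambda\in\Lambda$ such that
\begin{equation}\label{dual}
\la z',v\ra\ge0\quad\mbox{for all }z'\in\hp^2L(\cdot,\lambda)(\ox)(v).
\end{equation}
\end{theorem}

\begin{proof}
The function $f$ is Lipschitz near $\ox$. By exact penalization \cite[Proposition~2.4.3]{Clarke} and the constraint qualification, there is $c>0$ with
\begin{equation}\label{pen}
f(x)+c\,\dist(G(x),D)\ge f(\ox)\quad\mbox{for all $x$ near $\ox$}.
\end{equation}
Write $T=\{b\in Y_0\mid\la b_i^*,b\ra\le0,\ i\in I\}$, where $Y_0$ is a closed subspace and $I$ is finite. Put
$$I_0:=\{i\in I\mid\la b_i^*,Av\ra=0\},\qquad T_1:=\{b\in Y_0\mid\la b_i^*,b\ra\le0,\ i\in I_0\},$$
and $h:=\nabla^2G(\ox)(v,v)$. Then $T\subset T_1=T^2_D(G(\ox),-Av)$; see \cite[Section~2.2]{AY}.

Let $z\in\hp^2f(\ox)(v)$. Lemma~\ref{transfer} and Corollary~\ref{curve} give vectors $u_t\in K$ with $u_t\to-v$ and $f(\ox+tu_t)\le f(\ox)+\frac{t^2}2\la z,v\ra+o(t^2)$. For $w\in X$ and $b\in T_1$, set
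$$x_t:=\ox+tu_t+\frac{t^2}2w,\qquad y_t:=G(\ox)+tAu_t+\frac{t^2}2b.$$
For small $t$ one has $Au_t+\frac t2b\in T$. Indeed, the inequalities with $i\in I_0$ hold for both summands, and those with $i\in I\setminus I_0$ hold strictly at the limit $-Av$. Hence $y_t\in D$ for small $t$. Since $f$ is $C^1$-smooth and $G$ is $C^2$-smooth,
\begin{align*}
f(x_t)&=f(\ox+tu_t)+\frac{t^2}2\la\nabla f(\ox),w\ra+o(t^2),\\
G(x_t)-y_t&=\frac{t^2}2(Aw+h-b)+o(t^2).
\end{align*}
Substituting $x_t$ into \eqref{pen}, dividing by $t^2/2$ and letting $t\downarrow0$, we obtain
\begin{equation}\label{key}
\la z,v\ra+\la\nabla f(\ox),w\ra+c\|Aw+h-b\|\ge0\quad\mbox{for all }w\in X,\ b\in T_1.
\end{equation}
If $w\in T^2_C(\ox,-v)$, then the Taylor expansion of $G$ shows that $Aw+h\in T_1$. Choosing $b=Aw+h$ gives \eqref{primal}.

For $y\in Y$ define
$$\pi(y):=\inf\{\la\nabla f(\ox),w\ra+c\|Aw+y-b\|\mid w\in X,\ b\in T_1\}.$$
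By \eqref{key}, $\pi(h)\ge-\la z,v\ra$ for every $z$ in the nonempty set $\hp^2f(\ox)(v)$. Since $\pi(h)-c\|y-h\|\le\pi(y)\le c\|y\|$, the function $\pi$ is finite. It is sublinear because $T_1$ is a convex cone. By the Hahn--Banach theorem, there is $\lambda\in Y^*$ with $\lambda\le\pi$ and $\la\lambda,h\ra=\pi(h)$. For all $w\in X$ and $b\in T_1$,
$$\la\lambda,b-Aw\ra\le\pi(b-Aw)\le\la\nabla f(\ox),w\ra.$$
Thus $\nabla f(\ox)+A^*\lambda=0$ and $\lambda\in T_1^\circ\subset T^\circ$, that is, $\lambda\in\Lambda$. Finally, let $z'\in\hp^2L(\cdot,\lambda)(\ox)(v)$. By \eqref{sum}, there is $z\in\hp^2f(\ox)(v)$ with
$$\la z',v\ra=\la z,v\ra+\la\lambda,h\ra=\la z,v\ra+\pi(h)\ge0.$$
This proves \eqref{dual}. \qed
\end{proof}

\begin{remark}
In Theorem~\ref{lagr}, a prescribed multiplier $\bar\lambda\in\Lambda$ can be used in \eqref{dual} whenever $-v\in T_{C_0}(\ox)$, where $C_0:=\{x\in C\mid\la\bar\lambda,G(x)-G(\ox)\ra=0\}$. To see this, let $\lambda$ be the multiplier found above. The function $\la\lambda-\bar\lambda,G(\cdot)-G(\ox)\ra$ is nonpositive on $C_0$, and it vanishes at $\ox$ together with its derivative. Hence $\la\lambda,h\ra\le\la\bar\lambda,h\ra$, and \eqref{dual} for $\bar\lambda$ follows as in the last step of the proof.
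\end{remark}

\begin{thebibliography}{99}

\bibitem{AT} An, D.T.V., Tuyen, N.V.: On second-order optimality conditions for $C^{1,1}$ optimization problems via Lagrangian functions. arXiv:2412.19557

\bibitem{AXY} An, D.T.V., Xu, H.-K., Yen, N.D.: Fr\'echet second-order subdifferentials of Lagrangian functions and optimality conditions. SIAM J. Optim. 33, 766--784 (2023)

\bibitem{AY} An, D.T.V., Yen, N.D.: Optimality conditions based on the Fr\'echet second-order subdifferential. J. Global Optim. 81, 351--365 (2021); arXiv:2007.14593

\bibitem{BenTal} Ben-Tal, A.: Second-order and related extremality conditions in nonlinear programming. J. Optim. Theory Appl. 31, 143--165 (1980)

\bibitem{BS} Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)

\bibitem{CLY} Chieu, N.H., Lee, G.M., Yen, N.D.: Second-order subdifferentials and optimality conditions for $C^1$-smooth optimization problems. Appl. Anal. Optim. 1, 461--476 (2017)

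\bibitem{Clarke} Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)

\bibitem{CL} Clarke, F.H., Ledyaev, Yu.S.: Mean value inequalities in Hilbert space. Trans. Amer. Math. Soc. 344, 307--324 (1994)

\bibitem{DGZ} Deville, R., Godefroy, G., Zizler, V.: Smoothness and Renormings in Banach Spaces. Longman, Harlow (1993)

\bibitem{Ekeland} Ekeland, I.: On the variational principle. J. Math. Anal. Appl. 47, 324--353 (1974)

\bibitem{HI} Hamamdjiev, M., Ivanov, M.: New multidirectional mean value inequality. arXiv:1701.01478

\bibitem{Hoffman} Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49, 263--265 (1952)

\bibitem{KKMP} Khanh, P.D., Khoa, V.V.H., Mordukhovich, B.S., Phat, V.T.: Second-order subdifferential optimality conditions in nonsmooth optimization. arXiv:2312.16277

\bibitem{LYY} Luan, N.N., Yao, J.-C., Yen, N.D.: On some generalized polyhedral convex constructions. Numer. Funct. Anal. Optim. 39, 537--570 (2018)

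\bibitem{M92} Mordukhovich, B.S.: Sensitivity analysis in nonsmooth optimization. In: Field, D.A., Komkov, V. (eds.) Theoretical Aspects of Industrial Design, pp. 32--46. SIAM, Philadelphia (1992)

\bibitem{M06} Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation, Volume~I: Basic Theory. Springer, Berlin (2006)

\bibitem{NZ} Nadi, M.T., Zafarani, J.: Second-order optimality conditions for constrained optimization problems with $C^1$ data via regular and limiting subdifferentials. J. Optim. Theory Appl. 193, 158--179 (2022)

\bibitem{RW} Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)

\end{thebibliography}
\end{document}
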